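# THE EXACT MINIMAX RISK FOR NON-STATIONARY SELF-SIMILAR CURVES WITH BESOV REGULARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dechevsky and Ramsay (1999) proposed to improve penalized wavelet estimation by using the information that the curve solves a dyadic refinement scheme, whose unknown masks may change from level to level. We determine how much any estimator can gain from this information. The setting is equispaced regression on $[-L,L]$ with Gaussian errors of known variance $\delta^2$, masks supported in $[-L,L]$, and a curve in a ball of $B^s_{pq}$ with $s>1/p$. If $s\ge1/2$ and the class is not $\{0\}$, the minimax mean integrated square error is asymptotic to
$$\frac{2L^2\delta^2}{s-(1/p-1/2)_+}\cdot\frac{\log_2n\,\ln\ln n}{n}.$$
One estimator attains this value simultaneously on all such balls with $s$ below a given bound. For symmetric masks the same statement holds with half the constant. For $1/p<s<1/2$ the rate is $n^{-2s}$. On the same classes, no coefficientwise shrinking of the empirical wavelet coefficients improves on $n^{-2s/(2s+1)}$.

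*Mathematics Subject Classification:* Primary 62G08, 62C20; Secondary 42C40, 41A46, 15A69.

*Key Words and Phrases:* exact asymptotic minimax constant, non-stationary refinement scheme, self-similar fractal estimator, Besov space, local entropy, tensor train.

## 1. INTRODUCTION

The main body of the paper contains the statements and the construction of the estimator. All proofs are in Appendix A, and Appendix B lists what remains open.

Dechevsky and Ramsay (1999), henceforth DR, estimate a curve of low regularity by shrinking its empirical wavelet coefficients. In their Section 7 they propose a *self-similar fractal estimator* for curves which are also known to solve a refinement scheme
$$f_{j-1}(x)=\sum_{k=-L}^{L}c_{jk}\,f_j(2x-k),\qquad j=1,2,\dots,\qquad f_0=f. \tag{1}$$
The masks $(c_{jk})_k$ are unknown, and in the *non-stationary* case they depend on $j$. DR expect this information to improve estimation, especially for symmetric masks, but they prove no risk bound. We find the exact limit of the improvement in the non-stationary case.

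We use their regression model, with Gaussian errors of known variance:
$$Y_i=f(x_i)+\delta\xi_i,\qquad x_i=-L+2Li/n,\qquad i=1,\dots,n,$$
where the $\xi_i$ are independent $N(0,1)$. The curve lies in a ball of $B^s_{pq}$ with $s>1/p$. Throughout,
$$\sigma^2=2L\delta^2/n,\qquad s_*=s-(1/p-1/2)_+.$$

Suppose that $s\ge1/2$. Then about $J=\log_2n/(2s_*)$ levels of (1) can be seen through the noise. Each level carries $d$ parameters, where $d=2L$ in general and $d=L$ for symmetric masks. A parameter count therefore suggests the risk $\sigma^2dJ$. We prove that, unless the class is $\{0\}$, the minimax risk is
$$(1+o(1))\,\sigma^2dJ\ln J .$$
The extra factor arises because products of masks point in about $J^{dJ/2}$ almost orthogonal directions. The main step is a matching upper bound which holds around every point of the model, however much the overlapping masks cancel one another.

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 states the two bounds on the size of the model, and Section 5 the main theorem. Section 6 treats $s<1/2$, curves of unit integral, and shrinking estimators.

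## 2. SELF-SIMILARITY AND TENSOR ESTIMATION

Without (1), the minimax rate on a Besov ball is $n^{-2s/(2s+1)}$ (Donoho and Johnstone (1998)). The "self-similarity" used for confidence bands (Bull (2012)) is a different, generic condition on the size of the wavelet coefficients. Non-stationary schemes have a large deterministic theory (Dyn and Levin (2002)), but we know of no minimax result for their solutions.

The closest statistical results concern tensors. Refinable functions can be written through products of matrices (Daubechies and Lagarias (1992)), that is, as tensor trains (Oseledets (2011)). Michel and Nouy (2022) bound the global entropy of tensor networks. They obtain risks of the order of the number of parameters divided by $n$, up to logarithmic factors. In tensor-train recovery, the upper and lower bounds of Qin, Wakin and Zhu (2024) differ in their dependence on the order of the tensor. The covering bound of Zhang and Kileel (2023) for polynomial images, applied directly to our model, contains a term of order $J^2$. None of these results determines the logarithmic factors or the constant in our problem.

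For rank-one tensors of order $J$, the quantity $J\ln J$ is known from the study of entanglement (Aubrun and Szarek (2017), Chapter 8). Dartois and McKenna (2024) bound the injective norm of a Gaussian tensor from above with an explicit constant. Our lower bound builds on this rank-one phenomenon. The upper bound needs a different argument, since our tensors are not of rank one and the bound must be local.

We also borrow the following ideas:

- local entropy, in the sense of Le Cam and Birgé (Birgé (1983));
- the orthogonalization of tensor trains (Oseledets (2011));
- nets built by random rounding (Livshyts (2021));
- the threshold $2\ln N$ for $N$ almost orthogonal signals (Donoho, Johnstone, Hoch and Stern (1992), Niles-Weed and Zadik (2020));
- progressive mixtures (Catoni (2004)), analysed in continuous time as in Duncan (1970).

## 3. REFINEMENT SCHEMES, WAVELETS, FUNCTION SPACES

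We identify a real Laurent polynomial $a(z)=\sum a_kz^k$ with its coefficient sequence, and write $\|a\|_p$ for the $\ell_p$ (quasi-)norm. Let $\Pi_K$ be the space of those with exponents in $[-K,K]$.

Fix $L\in\mathbf N$ and an integer $l$ with $2^l>2L$, so that $l\ge2$. The space $\mathcal C$ of admissible masks is either $\Pi_L$ or its subspace of symmetric masks, $c_k=c_{-k}$. Put $d=\dim\mathcal C-1$.

Let $\mathcal S$ be the set of all $f$ for which (1) holds almost everywhere, with masks in $\mathcal C$ and integrable $f_j$ vanishing outside $[-L,L]$. Define
$$\mathcal A_J=\Big\{\prod_{j=0}^{J-1}c_j(z^{2^j}):c_j\in\mathcal C\Big\},\qquad [a,g]_J(x)=\sum_ka_k\,g(2^Jx-k).$$
Here the masks are renumbered from the finest level. Iterating (1) shows that each $f\in\mathcal S$ equals $[a,f_J]_J$ for some $a\in\mathcal A_J$. Conversely,
$$g\in\mathcal S,\ a\in\mathcal A_J\quad\Longrightarrow\quad[a,g]_J\in\mathcal S. \tag{2}$$

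We always assume that $0<p,q\le\infty$ and $s>1/p$. The elements of $B^s_{pq}(\mathbf R)$ are then continuous. For any integer $m>s$,
$$\|f\|_{B^s_{pq}}\asymp\|f\|_p+\Big(\int_0^1\big(t^{-s}\omega_m(f,t)_p\big)^q\,\frac{dt}t\Big)^{1/q}, \tag{3}$$
where $\omega_m$ is the modulus of smoothness (Triebel (1992), Section 2.6.1). For $M>0$ put
$$\mathcal F=\{f\in\mathcal S:\|f\|_{B^s_{pq}}\le M\},\qquad R_n=\inf_{\hat f}\sup_{f\in\mathcal F}E\|\hat f-f\|_2^2 .$$
The centred B-spline of order $2L$ solves (1) with a symmetric non-negative mask. Hence $\mathcal F\ne\{0\}$ whenever $s<2L-1+1/p$.

Fix $\bar s>\max(s,1)$. Let $\varphi,\psi$ be a compactly supported orthonormal scaling function and wavelet with more than $\bar s$ continuous derivatives. We use the usual notation $\varphi_{jk},\psi_{jk},V_j$, and write $P_j$ for the orthogonal projector onto $V_j$. The coefficients $\beta_{jk}=\langle f,\psi_{jk}\rangle$ satisfy (DR, formula (2))
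$$\|\beta_{j\cdot}\|_p\le C2^{-j(s+1/2-1/p)}\|f\|_{B^s_{pq}},\qquad j\ge0. \tag{4}$$

Define $x_i$ for all $i\in\mathbf Z$ by the formula of Section 1, and put $\|g\|_n^2=\frac{2L}n\sum_{i\in\mathbf Z}g(x_i)^2$. Constants $C$ do not depend on $n$, on the number of levels, or on $f\in\mathcal F$.

**Lemma 1.** *(Sums of dilates.) Let $g\in B^s_{pq}$ vanish outside $[-L,L]$. Then, with $C$ depending on $g$,*
$$\|[a,g]_J\|_{B^s_{pq}}\le C2^{J(s-1/p)}\|a\|_p .$$
*If $a,a'$ are supported on $2^l\mathbf Z$, then*
$$\langle[a,g]_J,[a',g]_J\rangle=2^{-J}\|g\|_2^2\langle a,a'\rangle .$$
*If also $2^J=o(n)$, then $\|[a,g]_J\|_n=(1+o(1))\|[a,g]_J\|_2$, uniformly in $a$.*

**Lemma 2.** *(Sampling.) If $f\in\mathcal F$ and $1\le 2^J\le n$, then*
$$\|f-P_Jf\|_2+\|f-P_Jf\|_n\le C2^{-Js_*}.$$
*There is $C_0\ge1$ such that every compactly supported $g\in V_J$ satisfies*
$$\big|\|g\|_n^2-\|g\|_2^2\big|\le C_02^Jn^{-1}\|g\|_2^2 .$$

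## 4. THE SIZE OF THE MODEL

The first lemma provides the least favourable curves. It separates blocks of $b$ free masks by $l$ masks equal to $1$, so that their product becomes a tensor product.

**Lemma 3.** *(Almost orthogonal products.) Fix $b\in\mathbf N$ and $\varepsilon\in(0,1)$. Put $\bar b=b+l$ and $J=H\bar b+l$, and let $H_1\le H$ with $H_1\to\infty$. There are $N$ polynomials in $\mathcal A_J$, with $\ln N\sim\frac12dbH_1\ln H_1$, of the form*
$$a(z)=\prod_{h=0}^{H-1}G_h\big(z^{2^{l+h\bar b}}\big). \tag{5}$$
*Each $G_h\in\mathcal A_b$ is a product of non-negative masks, and the factors with $h\ge H_1$ are common to all $N$ polynomials. For distinct $a,a'$ among them,*
$$\|a\|_2=1,\qquad\langle a,a'\rangle\le\varepsilon/2,\qquad2^{J(s+1/2-1/p)}\|a\|_p\le C2^{H(\bar bs_*+l)}. \tag{6}$$

The second lemma shows that, to first order, no part of the model is richer than this. Fix an integer $K>L$ and put
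$$\mathcal T_J=\{ua:u\in\Pi_K,\ a\in\mathcal A_J\}.$$

**Lemma 4.** *(Sharp local packing bound.) For each $\varepsilon>0$ there is $C_\varepsilon=C_\varepsilon(L,K)$ with the following property. Let $J\ge1$, $F^0\in\mathcal T_J$, $\rho\ge0$ and $\eta>0$. Any subset of $\{F\in\mathcal T_J:\|F-F^0\|_2\le\rho\}$ whose pairwise distances exceed $\eta$ has at most*
$$\big[C_\varepsilon J(1+\rho^2/\eta^2)\big]^{((d+\varepsilon)J+C_\varepsilon)/2}$$
*elements.*

No normalization, stability condition or sum rule is imposed on the masks.

## 5. THE MINIMAX RISK

### 5.1. The exact constant

**Theorem 1.** *(Exact asymptotics and adaptation.) Let $s>1/p$, $s\ge1/2$ and $\mathcal F\ne\{0\}$. Then*
$$R_n\sim\frac{dL\delta^2}{s_*}\cdot\frac{\log_2n\,\ln\ln n}{n},\qquad n\to\infty. \tag{7}$$
*The estimator of Subsection 5.2 attains (7) for all such $s<\bar s$, $p$, $q$ and $M$, and does not depend on them.*

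**Corollary 1.** *(Symmetry and positivity.) Let $s\ge1/2$ and $1/p<s<2L-1+1/p$. Restricting the masks to be symmetric asymptotically halves the minimax risk. Restricting them to be non-negative leaves (7) unchanged.*

**Remark 1.** The constant in (7) does not depend on $M$ or $q$. It therefore does not depend on the choice of an equivalent Besov quasi-norm.

### 5.2. The estimator

Let $\operatorname{supp}\varphi\subset[-K_0,K_0]$ with $K_0\in\mathbf N$. Take $K=L+K_0$ and put
$$T_J=\Big\{\sum_kF_k\varphi_{Jk}:F\in\mathcal T_J\Big\}.$$
This is an isometric copy of $\mathcal T_J$, and its elements vanish outside $I=[-3K,3K]$. If $f=[a,f_J]_J$, then
$$\langle f,\varphi_{Jm}\rangle=\sum_ka_ku_{m-k},\qquad u_i=2^{-J/2}\int f_J(y)\varphi(y-i)\,dy,$$
and $u\in\Pi_K$. Thus
$$P_Jf\in T_J\qquad\text{for all }f\in\mathcal F. \tag{8}$$

Since $f$ vanishes outside $(-L,L)$, we can simulate observations at the remaining points $x_i\in I$. The enlarged data vector is $Y=f+\sigma\xi$, where $\xi$ is standard Gaussian for the norm $\|\cdot\|_n$. Adding $\sigma$ times an independent standard Brownian bridge to $tY$ gives
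$$X_t=tf+\sigma W_t,\qquad0\le t\le1,$$
where $W$ is a standard Brownian motion in the same Euclidean space.

Take finitely many functions $g_\nu$ vanishing outside $I$, and weights $\pi_\nu>0$ with $\sum\pi_\nu\le1$. Their *progressive mixture* over $[0,\tau]$ is
$$\hat g=\frac1\tau\int_0^\tau m_t\,dt,\qquad m_t=\frac{\sum w_\nu(t)g_\nu}{\sum w_\nu(t)},\qquad w_\nu(t)=\pi_\nu\exp\frac{\langle g_\nu,X_t\rangle_n-t\|g_\nu\|_n^2/2}{\sigma^2}.$$

**Lemma 5.** *(Oracle inequality.) For every $\nu$,*
$$E\|\hat g-f\|_n^2\le\|g_\nu-f\|_n^2+2\sigma^2\tau^{-1}\ln(1/\pi_\nu).$$

Put $J^*=\lfloor\log_2(n/\ln n)\rfloor$, the highest level recommended by DR. For $1\le J\le J^*$, let $\mathcal N_J$ be a maximal subset of $\{g\in T_J:\|g\|_2\le n\}$ with pairwise distances exceeding $\sigma\sqrt J$. By Lemma 4, $\ln\#\mathcal N_J\le C\ln^2n$.

Given a pilot function $\tilde f$, list each $\mathcal N_J$ by increasing $L_2$-distance from $\tilde f$, breaking ties in a fixed order. Give the $k$-th element the weight
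$$\big[J^*k\,(1+\ln\#\mathcal N_J)\big]^{-1}. \tag{9}$$
Summed over all $J$ and $k$, these weights give at most $1$.

Let $\Lambda=\ln\ln n>2$. Split $[0,1]$ into consecutive intervals of lengths $\tau_1=\tau_2=1/\Lambda$ and $\tau_3=1-2/\Lambda$. Start from $\hat f_0=0$. For $i=1,2,3$, let $\hat f_i$ be the progressive mixture computed from the increments of $X$ on the $i$-th interval, with the weights (9) for the pilot $\hat f_{i-1}$.

The estimator is $\hat f=E(\hat f_3\mid Y_1,\dots,Y_n)$. By Jensen's inequality, its risk is at most that of $\hat f_3$.

## 6. EXAMPLES AND EXTENSIONS

**Example 1.** *(A curve invisible on the design.)* Let $g_\zeta(x)=\sin(\zeta(L-|x|)_+)$, an exponential B-spline. Direct substitution on $[0,L/2]$ and $[L/2,L]$ gives the classical relation
$$g_\zeta(x)=g_{\zeta/2}(2x+L)+2\cos(\zeta L/2)\,g_{\zeta/2}(2x)+g_{\zeta/2}(2x-L).$$
Hence $g_\zeta\in\mathcal S$. For $\zeta=\pi n/(2L)$, this function vanishes at every design point and $\|g_\zeta\|_2^2=L$.

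This example shows that the condition $s\ge1/2$ in Theorem 1 cannot be relaxed.

**Theorem 2.** *(Low regularity.) If $1/p<s<1/2$, then $R_n\asymp n^{-2s}$.*

*Extension: curves of unit integral.* The least favourable curves in Theorem 1 have small norm, whereas solutions of (1) are often normalized by $\int f=1$. For long enough masks, the factor $\ln\ln n$ survives this normalization.

**Theorem 3.** *(Normalized curves.) Let $s>1/p$ and $s\ge1/2$, and let $r$ be an even integer with $s+1<r\le L$. Let $R_n^1$ be the minimax risk over $\{f\in\mathcal F:\int f=1\}$. If $M$ is sufficiently large, then*
$$\liminf_{n\to\infty}\frac{R_n^1}{R_n}\ge\Big(1-\frac r{2L}\Big)\Big(1-\frac{s_*}{r-1}\Big)>0 .$$

Since $R_n^1\le R_n$, the rate is unchanged. Taking $r\asymp\sqrt L$ shows that normalization saves at most a fraction $O(L^{-1/2})$ of the constant.

*Extension: comparison with shrinking.* The empirical coefficient of an element $e$ of the basis $\{\varphi_{0k}\}\cup\{\psi_{jk}:j\ge0\}$ is $\hat\beta_e=\frac{2L}n\sum_{i=1}^nY_ie(x_i)$. Call $\sum_e\lambda_e\hat\beta_e\,e$ a *shrinking estimator* if the $\lambda_e\ge0$ are arbitrary functions of the data.

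This class contains soft and hard thresholding. It also contains the penalized estimator of DR, Section 5, with any data-driven choice of its parameters and of its levels $0\le j_0\le j_1$, together with its level-dependent, block and individual versions.

**Theorem 4.** *(Shrinking gains nothing from self-similarity.) Let $s>1/p$ and $\mathcal F\ne\{0\}$. There is $c>0$ such that, for all large $n$, every shrinking estimator has maximal risk at least $cn^{-2s/(2s+1)}$ on $\mathcal F$.*

## APPENDIX A: PROOFS AND DETAILS

**Proof of Lemma 1.** Put $f=[a,g]_J$. For steps at most $2^{-J}$, the $m$-th differences of the summands have bounded overlap. Hence
$$\omega_m(f,t)_p\le C2^{-J/p}\|a\|_p\,\omega_m(g,2^Jt)_p,\qquad t\le2^{-J}.$$
For larger $t$ we use $\omega_m(f,t)_p\le C\|f\|_p\le C2^{-J/p}\|a\|_p$. Substitution in (3) proves the first claim.

If $a$ is supported on $2^l\mathbf Z$, the summands have disjoint supports, which gives the second claim. Moreover, $\|f\|_n^2=2^{-J}\sum a_k^2S_k$, where each $S_k$ is a Riemann sum of $g^2$ with mesh $2L2^J/n$. Uniform continuity of $g^2$ gives the third claim. $\square$

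**Proof of Lemma 2.** Put $\bar p=\max(p,2)$, and note that $s_*>1/\bar p$. By (4),
$$\|\beta_{j\cdot}\|_{\bar p}\le C2^{-j(s_*+1/2-1/\bar p)}.$$
The functions $Q_jf=\sum_k\beta_{jk}\psi_{jk}$ vanish outside a fixed interval, and $f-P_Jf=\sum_{j\ge J}Q_jf$ with uniform convergence.

At level $j$ the wavelets have bounded overlap, and each is non-zero at no more than $C(n2^{-j}+1)$ design points. Bounding the norms with exponent $\bar p$ and applying Hölder's inequality gives
$$\|Q_jf\|_2\le C2^{-js_*},\qquad\|Q_jf\|_n\le C2^{-js_*}(1+2^j/n)^{1/\bar p}.$$
Summing over $j\ge J$ proves the first claim.

For the second claim, the quadrature error is at most
$$\frac{2L}n\int|(g^2)'|\le\frac{4L}n\|g\|_2\|g'\|_2 .$$
Orthonormality and bounded overlap give $\|g'\|_2\le C2^J\|g\|_2$. $\square$

**Proof of Lemma 3.** *One block.* Let $S$ be the unit sphere of $\mathcal C$, which has dimension $d$. For $(c_0,\dots,c_{b-1})\in S^b$, let $G$ be $\prod c_j(z^{2^j})$ divided by its $\ell_2$-norm. Let $\Omega\subset S^b$ be the open set on which all $2L+1$ coefficients of each mask are positive and
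$$\|G\|_p<2\cdot2^{-b(1/2-1/p)_+}. \tag{A1}$$
The set $\Omega$ is non-empty. For $p\le2$, perturb the masks $c_j=1$. For $p>2$, perturb $c_j=(z+z^{-1})/\sqrt2$, whose product has $2^b$ equal non-zero coefficients.

The smooth map $(c_j)\mapsto G$ is finite-to-one on $\Omega$. Indeed, each $c_j(z^{2^j})$ divides $G$ in $\mathbf R[z,z^{-1}]$. There are finitely many divisors up to a factor $\alpha z^k$, and this factor is fixed by the support, sign and norm of $c_j$.

Near a point of maximal rank, the rank of the map is constant. By the constant rank theorem it equals $db$, since the fibres are finite. Restricting to a small cube in a chart and rescaling, we obtain $\kappa>0$ and unit vectors $G^\theta$, $\theta\in[0,1]^{db}$, with $\|G^\theta-G^{\theta'}\|_2^2\ge2\kappa|\theta-\theta'|^2$. Their coefficients are non-negative, so
$$0\le\langle G^\theta,G^{\theta'}\rangle\le e^{-\kappa|\theta-\theta'|^2}. \tag{A2}$$

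*The product.* In (5), take $G_h=G^{\theta_h}$, with $\theta_h=0$ for $h\ge H_1$. Two exponents of $G_h$ differ by less than $2L2^b<2^{\bar b}$. Hence each exponent of $a$ arises in only one way, and the coefficient sequence of $a$ is a rearrangement of $G_0\otimes\dots\otimes G_{H-1}$. Norms and inner products therefore multiply.

In particular, $\|a\|_2=1$. The last bound in (6) follows from (A1), because
$$s+1/2-1/p=s_*+(1/2-1/p)_+\qquad\text{and}\qquad1+l/2\le l.$$

*Counting.* Put $D=dbH_1$, and define $\Delta$ by $e^{-\kappa\Delta^2}=\varepsilon/2$. Let $(\theta_h)_{h<H_1}$ range over a maximal $\Delta$-separated subset of $[0,1]^D$. By (A2), distinct points give $\langle a,a'\rangle\le\varepsilon/2$.

The balls of radius $\Delta$ around these points cover the cube, and each has volume at most $(2\pi e\Delta^2/D)^{D/2}$. So there are at least $(D/(2\pi e\Delta^2))^{D/2}$ points. We keep $N$ of them, with $\ln N\sim\frac12D\ln D\sim\frac12dbH_1\ln H_1$. $\square$

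**A1.** We use the following covering theorem (Yomdin and Comte (2004), Chapter 5; see also Zhang and Kileel (2023), Theorem 2.6).

*Let $Z\subset\mathbf R^{k}\times[-1,1]^{k'}$ be semialgebraic. There is $C(Z)$ such that, for $0<\gamma\le1$, every fibre $Z_y\subset[-1,1]^{k'}$ of dimension at most $D$ is covered by $C(Z)\gamma^{-D}$ balls of radius $\gamma$.*

With a larger constant, the same bound holds for the number of closed cubes of the grid $\gamma\mathbf Z^{k'}$ which meet $Z_y$. Recall also that semialgebraic maps preserve semialgebraic sets and do not increase dimension.

**Proof of Lemma 4.** The set $\mathcal T_J$ is a cone. After replacing $\rho$ by $\max(\rho,\eta)$ and rescaling, we may assume $\rho=1\ge\eta$. It suffices to cover the set in question by $(C_\varepsilon\sqrt J/\eta)^{(d+\varepsilon)J+C_\varepsilon}$ balls of radius $\eta/2$.

Write $F=u\prod c_j(z^{2^j})$, and fix a similar representation of $F^0$, with $u^0$ and $c_j^0$. By moving scalars into $u$ and $u^0$, we may take all masks in the unit sphere $S$ of $\mathcal C$.

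*Step 1: matrix products.* For $e\in\{0,1\}$ define $(D_ew)_k=w_{2k+e}$. Then
$$\|w\|_2^2=\|D_0w\|_2^2+\|D_1w\|_2^2,\qquad D_e\big(w(z)y(z^2)\big)=(D_ew)(z)\,y(z).$$
Since $K>L$, the map $A_e(c):w\mapsto D_e(cw)$ sends $\Pi_K$ into itself. By induction,
$$D_{e_{J-1}}\cdots D_{e_0}F=A_{e_{J-1}}(c_{J-1})\cdots A_{e_0}(c_0)\,u .$$

Identify $\Pi_K\oplus\Pi_K$ with $\mathbf R^m$, and fix an integer $b\ge m^2/\varepsilon$. Divide the levels into $H=\lceil J/b\rceil$ consecutive blocks of lengths $b_h\le b$. For a word $i\in\{0,1\}^{b_h}$, let $\Gamma_h(i)$ be the corresponding product of the matrices $A_e(c_j)\oplus A_e(c_j^0)$ over block $h$.

Put $R_H(x,y)=(x-y,0)$. Up to a fixed rearrangement of coordinates and added zeros, $F-F^0$ is the array
$$X(i_1,\dots,i_H)=R_H\,\Gamma_H(i_H)\cdots\Gamma_1(i_1)\,(u,u^0).$$

*Step 2: orthogonalization.* For $h=H,\dots,1$, stack the matrices $R_h\Gamma_h(i)$ into one matrix $W_h$ of size $2^{b_h}m\times m$. Put
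$$R_{h-1}=(W_h^TW_h)^{1/2},\qquad U_h=W_hR_{h-1}^{+},$$
where $+$ denotes the Moore–Penrose inverse. Then $W_h=U_hR_{h-1}$, the operator norm of $U_h$ is at most $1$, and $\|W_hx\|=\|R_{h-1}x\|$ for all $x$.

Write $U_h(i)$ for the square blocks of $U_h$, and put $w=R_0(u,u^0)$. It follows that
$$X(i_1,\dots,i_H)=U_H(i_H)\cdots U_1(i_1)\,w,\qquad\|w\|=\|X\|\le1. \tag{A3}$$

*Step 3: dimension of one factor.* The matrix $U_h$ is a semialgebraic function of $R_h$ and of the masks $c_j,c_j^0$ in block $h$. This function is determined by $b_h$.

Keep the $c_j^0$ fixed. Let $R_h$ range over all $m\times m$ matrices and the $c_j$ over $S$. The resulting set $\mathcal U_h$ of matrices has entries in $[-1,1]$ and dimension at most $m^2+db_h$. It is the fibre over $(c_j^0)$ of one of $b$ fixed semialgebraic sets. By A1, it meets at most $C_b\gamma^{-(m^2+db_h)}$ cubes of the grid of mesh $\gamma\le1$. Here $C_b$ does not depend on $F^0$, $h$ or $J$.

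*Step 4: random rounding.* Define $\kappa$ and $\gamma$ by
$$\kappa=2^bm^2\gamma^2=\frac{\eta^2}{8(H+1)}.$$
Round each entry of $U_1,\dots,U_H$ and $w$ to an adjacent multiple of $\gamma$, independently and without bias. Call the results $\tilde U_h$ and $\tilde w$, and form $\tilde X$ from them as in (A3).

By multilinearity, $E\tilde X=X$. For every fixed $x$,
$$E\|\tilde U_hx\|^2=\|U_hx\|^2+E\|(\tilde U_h-U_h)x\|^2\le(1+\kappa)\|x\|^2,$$
and similarly $E\|\tilde w\|^2\le\|w\|^2+\kappa$. Integrating out the factors one at a time gives
$$E\|\tilde X-X\|^2\le(1+\kappa)^H(\|w\|^2+\kappa)-\|w\|^2\le(1+\kappa)^{H+1}-1\le\eta^2/4.$$
Hence some outcome $\tilde X$ lies within $\eta/2$ of $X$.

Each $\tilde U_h$ is a vertex of a cube meeting $\mathcal U_h$. As $F$ varies, the total number of possible outcomes is therefore at most
$$C_b^{H+1}\gamma^{-(dJ+m^2H+m)}.$$
Since $m^2H\le\varepsilon J+m^2$ and $\gamma^{-1}\le C_b\sqrt J/\eta$, this is the required bound. $\square$

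**Proof of Lemma 5.** Put $Z_t=\sum w_\nu(t)$. Itô's formula gives $dZ_t=\sigma^{-2}Z_t\langle m_t,dX_t\rangle_n$, and so
$$\sigma^2\,d\ln Z_t=\langle m_t,dX_t\rangle_n-\tfrac12\|m_t\|_n^2\,dt .$$
The process $m_t$ is bounded and $Z_0\le1$. Hence
$$2\sigma^2E\ln Z_\tau\le\tau\|f\|_n^2-E\int_0^\tau\|m_t-f\|_n^2\,dt .$$
On the other hand, $Z_\tau\ge w_\nu(\tau)$ gives
$$2\sigma^2E\ln Z_\tau\ge2\sigma^2\ln\pi_\nu+\tau\|f\|_n^2-\tau\|g_\nu-f\|_n^2 .$$
Combine these two bounds and apply Jensen's inequality. $\square$

The lower bounds in Theorems 1 and 3 use the following lemma.

**Lemma 6.** *(Almost orthogonal alternatives.) Fix $\varepsilon\in(0,1)$. Let $N=N_n\to\infty$ and $\lambda^2=2(1-\varepsilon)\sigma^2\ln N$. Let $f^{(\nu)}=f^{(0)}+t_\nu+e_\nu$ for $1\le\nu\le N$, where all functions are continuous and vanish outside $[-L,L]$. Suppose that, uniformly in $\nu\ne\nu'$,*
$$\|t_\nu\|_2=\lambda,\quad\langle t_\nu,t_{\nu'}\rangle\le\varepsilon\lambda^2/2,\quad\|t_\nu\|_n\le(1+o(1))\lambda,\quad\|e_\nu\|_\infty=o(\lambda).$$
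*Then the minimax risk over $f^{(1)},\dots,f^{(N)}$ is at least $(1-\varepsilon-o(1))\lambda^2$.*

**Proof of Lemma 6.** Given an estimator $\hat f$, put $h=\hat f-f^{(0)}$ and
$$A_\nu=\{\|h-t_\nu\|_2^2\le(1-\varepsilon)\lambda^2\}.$$
On $A_\nu$ we have $h\ne0$ and
$$2\langle h,t_\nu\rangle\ge\|h\|_2^2+\varepsilon\lambda^2\ge2\sqrt\varepsilon\,\lambda\|h\|_2 .$$
If $k$ of these events occur, summing over them gives
$$k^2\varepsilon\lambda^2\le\Big\|\sum t_\nu\Big\|_2^2\le k\lambda^2+k^2\varepsilon\lambda^2/2 .$$
Thus $k\le2/\varepsilon$.

Let $\mathbf P_\nu$ be the law of the data under $f^{(\nu)}$. Under $\mathbf P_\nu$, the variable $\ln(d\mathbf P_\nu/d\mathbf P_0)$ is $N(I_\nu,2I_\nu)$, where
$$I_\nu=\|t_\nu+e_\nu\|_n^2/(2\sigma^2)\le(1-\varepsilon+o(1))\ln N .$$
It exceeds $(1-\varepsilon/2)\ln N$ with probability $o(1)$. Consequently,
$$\frac1N\sum_\nu\mathbf P_\nu(A_\nu)\le o(1)+N^{-\varepsilon/2}\sum_\nu\mathbf P_0(A_\nu)\le o(1)+\frac2\varepsilon N^{-\varepsilon/2}\to0 .$$
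Outside $A_\nu$ we have $\|\hat f-f^{(\nu)}\|_2\ge(\sqrt{1-\varepsilon}-o(1))\lambda$, which proves the lemma. $\square$

**Proof of Theorem 1.** *Lower bound.* Fix $g\in\mathcal F\setminus\{0\}$, $b\in\mathbf N$ and $\varepsilon\in(0,1)$. Apply Lemma 3 with
$$H_1=H=\Big\lfloor\frac{\log_2n}{2\bar bs_*+2l+1}\Big\rfloor, \tag{A4}$$
and call the resulting polynomials $a^{(\nu)}$. With $\lambda$ as in Lemma 6, put
$$t_\nu=\lambda\,2^{J/2}\|g\|_2^{-1}\,[a^{(\nu)},g]_J .$$
By (2), $t_\nu\in\mathcal S$. By Lemma 1 and (6),
$$\|t_\nu\|_{B^s_{pq}}\le C\lambda\,n^{(\bar bs_*+l)/(2\bar bs_*+2l+1)} .$$
This tends to $0$, because $\lambda=O(n^{-1/2}\ln n)$ and the exponent is less than $1/2$. So $t_\nu\in\mathcal F$ for large $n$.

Since $s_*\ge1/2$, we have $2^J=o(n)$. Lemma 1 now shows that Lemma 6 applies with $f^{(0)}=e_\nu=0$. Therefore
$$\liminf_{n\to\infty}\frac{R_n}{\sigma^2\Lambda\log_2n}\ge\frac{(1-\varepsilon)^2\,db}{2\bar bs_*+2l+1}.$$
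As $b\to\infty$ and $\varepsilon\to0$, the right side tends to $d/(2s_*)$. This is the constant in (7), since $\sigma^2=2L\delta^2/n$.

*Upper bound.* All estimates below are uniform in $f\in\mathcal F$. Fix $\varepsilon>0$ and put
$$J=\min\big(J^*,\lceil\log_2n/(2s_*)\rceil\big).$$
Since $s_*\ge1/2$, we have $2^{-2Js_*}\le2n^{-1}\ln n$. By (8), for large $n$ some $g^*\in\mathcal N_J$ lies within $\sigma\sqrt J$ of $P_Jf$. Lemma 2 gives
$$\|g^*-f\|_2^2+\|g^*-f\|_n^2\le C\sigma^2\ln n. \tag{A5}$$

Consider stage $i$. Every element of $\mathcal N_J$ listed before $g^*$ lies within $2\|\hat f_{i-1}-g^*\|_2$ of $g^*$. By Lemma 4, the weight $\pi^*$ of $g^*$ satisfies
$$2\ln\frac1{\pi^*}\le C\Lambda+\big((d+\varepsilon)J+C_\varepsilon\big)\ln\Big[C_\varepsilon\big(J+4\sigma^{-2}\|\hat f_{i-1}-g^*\|_2^2\big)\Big].$$

Put $v_i=\sigma^{-2}E\|\hat f_i-g^*\|_2^2$. The increments used at stage $i$ are independent of $\hat f_{i-1}$. Apply Lemma 5 conditionally on $\hat f_{i-1}$, and then Jensen's inequality to the logarithm. This gives $\sigma^{-2}E\|\hat f_i-f\|_n^2\le q_i$, where
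$$q_i=C\ln n+\tau_i^{-1}\Big\{C\Lambda+\big((d+\varepsilon)J+C_\varepsilon\big)\ln\big[C_\varepsilon(J+4v_{i-1})\big]\Big\}.$$

The function $\hat f_i-g^*$ lies in $V_{J^*}$, and $2^{J^*}=o(n)$. By Lemma 2 and (A5),
$$\sqrt{v_i}\le(1+o(1))\big(\sqrt{q_i}+C\sqrt{\ln n}\big).$$
Starting from $v_0=O(n)$, we obtain in turn
$$v_1=O(\Lambda\ln^2n),\qquad v_2=O(\Lambda^2\ln n).$$
Hence $\ln[C_\varepsilon(J+4v_2)]\le\Lambda+O(\ln\Lambda)$. Since $\tau_3\to1$,
$$v_3\le(1+o(1))(d+\varepsilon)\frac{\log_2n}{2s_*}\,\Lambda .$$
By (A5), the same bound holds for $\sigma^{-2}E\|\hat f_3-f\|_2^2$. The estimator does not depend on $\varepsilon$, so we may let $\varepsilon\to0$. $\square$

**Proof of Corollary 1.** Both the general and the symmetric class contain a non-zero multiple of the B-spline of order $2L$. So (7) applies with $d=2L$ and with $d=L$. If $g$ in the lower bound is a positive multiple of this B-spline, all masks of $t_\nu$ are non-negative. The upper bound holds on every subclass. $\square$

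**Proof of Theorem 2.** Take $g_\zeta$ from Example 1, with $\zeta=\pi n/(2L)$. We have $\omega_1(g_\zeta,t)_p\le C\min(1,nt)$, so (3) gives $\|g_\zeta\|_{B^s_{pq}}\le Cn^s$. For small $c>0$, the two functions $\pm cn^{-s}g_\zeta$ belong to $\mathcal F$ and give the same law of the data. Thus $R_n\ge c^2Ln^{-2s}$.

For the upper bound, note that $p>2$, so $s_*=s$. Redefine $J^*$ as the largest integer with $C_02^{J^*}\le n/2$. Use one progressive mixture, with $\tau=1$, pilot $0$ and weights (9). Every weight satisfies $\ln(1/\pi_\nu)\le C\ln^2n$. By (8) and Lemmas 2 and 5, applied with $J=J^*$, the risk is at most
$$C(n^{-2s}+n^{-1}\ln^2n)=O(n^{-2s}).\qquad\square$$

**Proof of Theorem 3.** Let $g$ be the centred B-spline of order $r$. Its Fourier transform is $(2\sin(y/2)/y)^r$, and its mask is $c^*(z)=2^{1-r}(z+2+z^{-1})^{r/2}$. The derivative $g^{(r-2)}$ is Lipschitz, so $g\in\mathcal S\cap B^s_{pq}$.

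Put $\mathcal C'=\mathcal C\cap\Pi_{L-r/2}$ and $d'=\dim\mathcal C'-1=d(1-r/(2L))$. Suppose that $Q(z)=\prod_{j<J}c_j(z^{2^j})$ with all $c_j\in\mathcal C'$. Since $c^*c_j\in\mathcal C$, (2) gives
$$\sum_kQ_k\,g(\cdot-2^{-J}k)=\Big[\prod_{j<J}(c^*c_j)(z^{2^j}),\,g\Big]_J\in\mathcal S. \tag{A6}$$
This function has integral $Q(1)$.

*The alternatives.* Apply Lemma 3 to $\mathcal C'$, with the same $l$, with $H$ as in (A4), and with
$$H_1=H-\Big\lceil\frac{\log_2n}{2\bar b(r-1)}\Big\rceil .$$
Since $s_*<r-1$, we have $H_1\asymp\ln n$ when $b$ is large.

The finest mask of each resulting polynomial $a$ equals $1$, and $r/2\le L-r/2$. So (A6) applies to
$$Q(z)=\frac{a(z)}{a(1)}\Big(1+A(z-2+z^{-1})^{r/2}\Big),\qquad A>0,$$
and $Q(1)=1$.

Let $\mu_a$ be the probability measure with mass $a_k/a(1)$ at $2^{-J}k$. Let $\nabla_h$ be the central difference of order $r$ with step $h$. Comparing Fourier transforms shows that $\nabla_hg=h^{r-1}\nabla_1[g(\cdot/h)]$. Taking $h=2^{-J}$, we find that the function in (A6) is
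$$f_a=g*\mu_a+t_a,\qquad t_a=\frac{A\,2^{-J(r-1)}}{a(1)}\,\nabla_1[a,g]_J .$$

*The terms $g*\mu_a$.* Write $\mu_a=\mu_a'*\mu''$, where $\mu_a'$ comes from the factors $h<H_1$ of (5) and $\mu''$ does not depend on $a$. The measure $\mu_a'$ is supported on
$$|x|\le L2^{H_1\bar b-J}\le n^{-1/(2(r-1))}.$$
By Taylor's formula, uniformly in $x$,
$$g*\mu_a'(x)=\sum_{i=0}^{r-2}\frac{(-1)^ig^{(i)}(x)}{i!}\int y^i\,d\mu_a'(y)+O(n^{-1/2}).$$

The moments of orders $1,\dots,r-2$ lie in $[-1,1]$. By the pigeonhole principle, they agree to within $n^{-1/2}$ for at least a fraction $(3\sqrt n)^{-(r-2)}$ of the polynomials. Keep only these. Their number $N$ still satisfies $\ln N\sim\frac12d'bH_1\ln H_1$, because only $O(\ln n)$ is lost from $\ln N$.

Define $\lambda$ from this $N$ as in Lemma 6. The remaining functions $g*\mu_a$ differ uniformly by $O(n^{-1/2})=o(\lambda)$.

*The terms $t_a$.* Choose $A$, depending on $a$, so that $\|t_a\|_2=\lambda$. We have $\nabla_1[a,g]_J=[\tilde a,g]_J$, where
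$$\tilde a(z)=a(z)\big(z^{2^J}-2+z^{-2^J}\big)^{r/2}.$$
The exponents of $a$ are bounded in absolute value by $L2^{J-l}<2^{J-1}$. So $\tilde a$ is the tensor product of $a$ with a fixed vector, and it is supported on $2^l\mathbf Z$. As in the proof of Theorem 1, the $t_a$ therefore satisfy the conditions of Lemma 6, and $\|t_a\|_{B^s_{pq}}\to0$.

*Conclusion.* The functions $g*\mu_a$ vanish outside $[-L,L]$, and their derivatives up to order $r-1>s$ are bounded by the supremum norms of those of $g$. By (3), their Besov quasi-norms are bounded independently of $n$, $b$ and $\varepsilon$. Thus $f_a\in\mathcal F$ for large $M$ and $n$.

Apply Lemma 6, taking one of the $g*\mu_a$ as $f^{(0)}$. Letting $b\to\infty$ and $\varepsilon\to0$ gives
$$\liminf_{n\to\infty}\frac{R_n^1}{\sigma^2\Lambda\log_2n}\ge d'\Big(\frac1{2s_*}-\frac1{2(r-1)}\Big).$$
Dividing by $d/(2s_*)$ completes the proof. $\square$

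**Proof of Theorem 4.** Take $g\in\mathcal S\cap B^s_{pq}$ with $g\ne0$. Replacing it by $[z-2+z^{-1},g]_1$, we may assume $\int g=0$. Choose $J$ with $2^J\asymp n^{1/(2s+1)}$, and put
$$a(z)=\prod_{j=l}^{J-1}\big(z^{2^j}+z^{-2^j}\big),\qquad f=A\,[a,g]_J,\qquad A=c_12^{-Js}.$$
The polynomial $a$ has $2^{J-l}$ non-zero coefficients, all equal to $1$ and located on $2^l\mathbf Z$. By Lemma 1, $\|f\|_2\asymp A$, and $f\in\mathcal F$ for small $c_1$. Also $\|f\|_\infty\le CA$.

The primitive of $f$ is bounded by $CA2^{-J}$. Integration by parts gives $|\langle f,\varphi_{jk}\rangle|\le CA2^{j/2-J}$, and hence $\|P_jf\|_2\le CA2^{j-J}$ for $j\ge0$. So there is a constant $j_*$ such that the wavelets of levels $j\ge J-j_*$ carry at least half of $\|f\|_2^2$.

For such a wavelet $e$, the coefficient $\hat\beta_e$ is either identically zero or Gaussian. In the second case, the Cauchy–Schwarz inequality bounds the ratio of its absolute mean to its standard deviation by
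$$\sigma^{-1}\|f\,1_{\operatorname{supp}e}\|_n\le C\sigma^{-1}A2^{-J/2}\le C .$$
Thus $\hat\beta_e\langle f,e\rangle\le0$ with probability at least some $c_2>0$. On this event, the squared error in this coefficient is at least $\langle f,e\rangle^2$.

Summing over $e$, the risk is at least $c_2\|f\|_2^2/2\asymp n^{-2s/(2s+1)}$. $\square$

## APPENDIX B: QUESTIONS LEFT OPEN

**B1.** *Computation.* The estimator of Subsection 5.2 averages up to $\exp(O(\ln^2n))$ functions. It shows that the lower bound is exact, and is not proposed as a practical method. We do not know whether (7) can be attained in polynomial time, or by a version of the constrained fractal estimator of DR. Theorem 4 does not cover that estimator.

**B2.** *Normalized curves.* Theorem 3 determines the rate but only brackets the constant. It says nothing about short masks, or about masks which are both normalized and non-negative.

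**B3.** *Other models.* Non-Gaussian errors and density estimation, both considered by DR, are not treated here.
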